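# The sharp sample threshold of Projected Stochastic Gates and its dependence on the gate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model with $N$ Gaussian measurements, $D\gg N$ features and $K$ nonzero coefficients, fitted by the Projected Stochastic Gates (Projected-STG) method of Jana, Li, Yamada and Lindenbaum. We prove that its gradient flow, from the usual uninformative start, has a sharp phase transition at $N=2K_\nu\log(D/K)$. Above this size, the first $K$ gates to open contain all but a vanishing fraction of the support, and under bounded noise further training recovers the support exactly. Below it, a fixed fraction of those gates are false discoveries. The number $K_\nu$ is an explicit eigenvalue that depends on the gate only through its extreme value index. Hence Gaussian and logistic gates have the same threshold, and heavy-tailed gates can have a strictly smaller one. When the coefficients differ in magnitude, all of these gates need fewer samples than basis pursuit, by a factor that can be arbitrarily large.

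**Keywords:** support recovery, stochastic gates, phase transition, gradient flow, non-convex penalty, extreme value index, compressed sensing

## 1 Introduction

How many linear measurements does a gate-based feature selector need to find a sparse support, and does the distribution of the gates matter? For convex methods under a Gaussian design, the sample size is known exactly. The LASSO needs about $2K\log(D-K)$ samples to select the signed support [Wai09]. Basis pursuit recovers a noiseless signal from about $2K\log(D/K)$ samples and fails with fewer, whatever the magnitudes of the coefficients [DT09, ALMT14]. Unequal magnitudes are known to help reweighted basis pursuit [KXAH15], sequential detection [FRG12] and Bayesian message passing [Tak24]. The last two methods are told the order or the distribution of the magnitudes.

Gate methods multiply each coefficient by a random variable in $[0,1]$, penalize the expected number of nonzero gates, and train by gradient descent. Hard-Concrete gates use logistic noise [LWK18], and the stochastic gates (STG) of [YLNK20] use Gaussian noise. Jana, Li, Yamada and Lindenbaum [JLYL23] introduced Projected-STG, which solves exactly for the coefficients between gate updates. They proved that a global minimizer of the objective is consistent when $D/N\to0$. In their experiments with $D>N$, the algorithm succeeds with fewer samples than the LASSO, and they left this regime open. They also recall the usual argument for Gaussian over logistic gates, which rests on the lighter tail.

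Earlier theory does not locate this transition. For Bernoulli gates, [YHY+20] analyzes the gradient in expectation over the data. Guarantees for gradient descent on product parametrizations either match basis pursuit [CMR23] or use order $K^2$ samples [VKR19].

We find the transition for a class of gates that includes the STG. The threshold is $2K_\nu\log(D/K)$, where $\nu=1+2\xi$ and $\xi$ is the extreme value index of the gate. Gaussian and logistic tails both have $\xi=0$, so the lighter tail saves no samples. The threshold is nonincreasing in $\xi$. For very heavy tails it approaches the point at which each coefficient just stands out against the noise and all weaker coefficients, although the algorithm is not given the order or distribution of the magnitudes.

The proof uses three familiar ideas. Multiplicative noise acts as a ridge penalty [WWL13], and so does a large collection of weak features [BLLT20]. Coordinates can also become active when a time integral of their correlation with the residual reaches a fixed level, as in diagonal linear networks [Ber23, PF23]. Here the closing gates form a ridge penalty that fades at a rate set by $\xi$. Each irrelevant gate integrates its squared correlation with all past residuals, and the large deviations of this quadratic form give the threshold.

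Section 1.1 fixes the model. Section 2 reduces the algorithm to one equation per gate. Section 3 proves the threshold and exact recovery. Section 4 evaluates the threshold for specific gates and signals.

### 1.1 Problem setting

We observe
$$y=X\beta^*+e,\qquad e\sim\mathcal N(0,\sigma^2I_N),$$
where $X\in\mathbb R^{N\times D}$ has independent $\mathcal N(0,1)$ entries and is independent of $e$. The support $S$ of $\beta^*$ has size $K$. Indices in $S$ are *true* and the others are *null*. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\odot$ for the entrywise product.

A gate is a random variable $z(\mu)\in[0,1]$ with a real parameter $\mu$. The STG is $z(\mu)=\max(0,\min(1,\mu+\tau Z))$ with $Z\sim\mathcal N(0,1)$. Put
$$p(\mu)=\mathbb P(z>0),\qquad \omega=\frac{(\mathbb Ez)^2}{\mathbb Ez^2}\le p .$$
With independent gates, the objective is
$$\mathsf{Risk}(\theta,\mu)=\frac1N\,\mathbb E_z\|y-X(\theta\odot z(\mu))\|^2+\lambda\sum_{d=1}^Dp(\mu_d).$$

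We call the gate *regular with index* $\xi\ge0$ if the following hold.

- **(G1)** $p$ is a $C^2$ distribution function with $p'>0$. Moreover $pp''/p'^2\to1+\xi$ as $\mu\to-\infty$, and $-(1-p)p''/p'^2\to1+\xi$ as $\mu\to\infty$.
- **(G2)** $\omega$ is a convex $C^2$ function of $p$. Moreover $\omega/p\to h>0$ as $p\to0$, and $1-\omega\le(1-p)^{1-o(1)}$ as $p\to1$.

Condition (G1) is the von Mises condition of extreme value theory. Section 4.1 shows that the STG is regular for every $\tau$ and gives other examples. Throughout, the gate is fixed and regular, and
$$\nu=1+2\xi,\qquad\alpha=1/\nu .$$

We let $D\to\infty$ under two assumptions, with constants $\gamma,\ell,B$.

- **(A1)** $K=D^{\gamma+o(1)}$ and $\lambda=D^{-\ell+o(1)}$, where $0<\ell<\min(\gamma,1-\gamma)$.
- **(A2)** $\sigma^2\le BK$, and the magnitudes $b_i=|\beta_i^*|$, $i\in S$, lie in $[1,B]$. For each $b>1$, the fraction of them below $b$ stays bounded away from zero.

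The penalty recommended in [JLYL23] has $\ell=\gamma/2$ at our sample sizes, so it is covered when $\gamma<2/3$. The last condition in (A2) is needed only for the lower bound.

We treat the noise as an extra coordinate by setting $S_0=S\cup\{0\}$, $\beta^*_0=\sigma$ and $b_0=0$. The *effective sparsity* is
$$K_\nu=\max_{b\ge1}\|Q_\nu(b)\|,\qquad Q_\nu(b)=\left[\frac{|\beta^*_i\beta^*_j|\;b^{\nu}}{\max(b,b_i,b_j)^{\nu+2}}\right]_{i,j\in S_0}.\tag{1}$$
Under (A2) it has order $K$. We assume that
$$\frac{N}{2K_\nu\log(D/K)}\to\chi\in(0,\infty),$$
so $N\asymp K\log D$.

Constants $C,c>0$ depend only on the gate and on $\gamma,\ell,B,\chi$. The small parameters $\varepsilon,\delta,\eta$ are fixed before $D\to\infty$, and $o(1)$ terms may depend on them. "With high probability" means with probability tending to one.

## 2 The Projected-STG flow

Let $X_d$ be the $d$th column of $X$, and put
$$a_d=\frac{X_d}{\|X_d\|},\quad v_d=\frac{\beta^*_d\|X_d\|}{\sqrt N},\quad a_0=\frac e{\|e\|},\quad v_0=\frac{\|e\|}{\sqrt N}.$$
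If $\sigma=0$, take $a_0$ to be an independent uniform unit vector. Write $A_U$ for the matrix with columns $a_d$, $d\in U$, and $A=A_{\{1,\dots,D\}}$. Then $y/\sqrt N=A_{S_0}v_{S_0}$.

We describe each gate by a position and a weight,
$$g_d=\int_{\mu_d}^1\frac{dx}{p'(x)},\qquad w_d=\frac{\omega}{1-\omega}=:W(g_d).$$
The map $\mu_d\mapsto g_d$ is a decreasing bijection of $\mathbb R$. We start the clock at $t_0=\int_{1/2}^1dx/p'(x)$.

> **Algorithm 1 (Projected-STG flow).**
>
> 1. Set $\mu_d(t_0)=1/2$ for every $d$.
> 2. At each time, let $\hat\theta$ minimize $\mathsf{Risk}(\cdot,\mu)$, and move the gates by $\lambda\dot\mu=-\nabla_\mu\mathsf{Risk}(\hat\theta,\mu)$.
> 3. Gate $d$ *opens* at time $\inf\{t:\mu_d(t)>1\}$. Let $\hat S$ be the first $K$ gates to open, with ties broken arbitrarily. If fewer open, take all that do.
> 4. The coefficient estimate at time $t$ is $\hat\beta(t)=\hat\theta\odot\mathbb Ez(\mu)$.

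These are the updates of [JLYL23, Algorithm 1] with exact gate moments and vanishing step size. Time is measured in units of $1/\lambda$. Note that $\mu_d>1$ is equivalent to $g_d<0$.

**Theorem 1.** *The flow exists for all $t\ge t_0$. Put*
$$r=\Big(I+\sum_{d=1}^Dw_da_da_d^{\mathsf T}\Big)^{-1}\frac y{\sqrt N},\qquad\beta_d=w_d\,a_d^{\mathsf T}r .$$
*Then $\hat\beta_d=\sqrt N\beta_d/\|X_d\|$, and with $\omega'=d\omega/dp$,*
$$\dot g_d=1-\lambda^{-1}\omega'\,(1+w_d)^2(a_d^{\mathsf T}r)^2,\qquad g_d(t_0)=t_0.\tag{2}$$
*The function $W$ is decreasing, and as $g\to\infty$,*
$$\frac{d\log W(g)}{d\log g}\to-\alpha,\qquad W(-g)\ge g^{\alpha-o(1)}.\tag{3}$$

*Proof.* Substitute $\beta_d=\theta_d\,\mathbb Ez_d\,\|X_d\|/\sqrt N$. Since the gates are independent,
$$\mathsf{Risk}=\|y/\sqrt N-A\beta\|^2+\sum_d\beta_d^2/w_d+\lambda\sum_dp(\mu_d).$$
This ridge problem has the stated unique solution, with residual $r$.

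By the envelope theorem, Algorithm 1 is the gradient flow of the minimized risk. That function is nonnegative, so $\int\|\dot\mu\|^2dt<\infty$ and the flow cannot blow up. Its derivative in $\mu_d$ is
$$p'(\mu_d)\big[\lambda-\omega'(1+w_d)^2(a_d^{\mathsf T}r)^2\big],$$
which gives (2).

Next, $dp/dg=-p'^2$, and by (G1)
$$\frac d{dg}\Big(\frac p{p'^2}\Big)=\frac{2pp''}{p'^2}-1\to\nu\qquad(g\to\infty).$$
Thus $p/p'^2\sim\nu g$, which means $d\log p/d\log g\to-\alpha$. By (G2), $\omega'\ge h$ everywhere, and both $\omega'$ and $\omega/p$ tend to $h$ as $p\to0$. This gives the monotonicity of $W$ and the first part of (3). The same calculation at the other end gives $1-p=|g|^{-\alpha+o(1)}$, and (G2) gives the second part. ∎

A gate uncorrelated with the residual has $g_d(t)=t$. If every gate behaved this way, the matrix inverted in Theorem 1 would be close to $\kappa(t)I$, where
$$\kappa(t)=1+\frac DNW(t).$$
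Define $\kappa_*$, the time $t_*$ and the increasing function $R$ by
$$\kappa_*^2=\frac h{(2\alpha+1)\lambda},\qquad\kappa(t_*)=\kappa_*,\qquad R(t)=\frac{\kappa_*^2}{\kappa(t)^2}.$$
By (A1) and (3), $\kappa_*=D^{\ell/2+o(1)}$ and $t_*^\alpha=D^{1-\gamma-\ell/2+o(1)}$. Hence, for each fixed $x>0$,
$$\kappa_*/W(-xt_*)\le D^{-(1-\gamma-\ell)+o(1)}.\tag{4}$$

Put $s_{\max}=2\cdot10^\nu$. Integrating (3) shows that, uniformly for $t_0/t_*\le s\le s_{\max}$,
$$R(st_*)=s^{2\alpha}+o(1),\qquad R(st_*)\le Cs^\alpha.\tag{5}$$
It also shows that $W(xt)\le x^{-C}W(t)$ for $0<x\le1$ and all $t>0$. In particular $R(2t)\le CR(t)$.

Set $w_0=\beta_0=0$ and define
$$u=\kappa r,\qquad\zeta_d=\beta_d+a_d^{\mathsf T}u,\qquad\pi_d=\frac\kappa{\kappa+w_d},\qquad I_d(t)=\frac{2\alpha+1}t\int_{t_0}^tR\,\zeta_d^2\,dt'.$$
Then $\zeta_d=(\kappa+w_d)a_d^{\mathsf T}r$ and $\beta_d=(1-\pi_d)\zeta_d$. So $\zeta_d$ is the coefficient before shrinkage, and $\pi_d$ is the fraction left unfitted. The next lemma says that a gate opens roughly when $I_d$ reaches one.

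**Lemma 2.**

*(a) For all $t$, $g_d(t)\le t(1-I_d(t))$.*

*(b) For each $\varepsilon\in(0,1/3)$ there is $\varepsilon'>0$ with the following property for large $D$. If $I_d\le1-3\varepsilon$ on $[t_0,t]$ and $I_d\le\varepsilon'$ on $[t_0,\min(t,\sqrt{t_*})]$, then $g_d(t')>2\varepsilon t'$ on $[t_0,t]$.*

*Proof.* Equation (2) reads $\dot g_d=1-\Gamma_d(2\alpha+1)R\zeta_d^2$, where
$$\Gamma_d=\frac{\omega'}h\Big(\frac{\kappa(1+w_d)}{\kappa+w_d}\Big)^2,\qquad 1\le\Gamma_d\le\frac{\omega'}h(1+w_d)^2 .$$
The lower bound gives (a).

The upper bound is at most a constant $\bar\Gamma$ when $g_d\ge0$, and it tends to one as $g_d\to\infty$. Take $\varepsilon'=\varepsilon/(2\bar\Gamma)$. Suppose that $t'\le t$ is the first time with $g_d(t')=2\varepsilon t'$. Splitting the integral at $\sqrt{t_*}$ gives
$$1-2\varepsilon\le\bar\Gamma\varepsilon'+(1+o(1))(1-3\varepsilon),$$
which is false for large $D$. ∎

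## 3 Theoretical guarantees

**Theorem 3 (Sharp threshold).** *Under the assumptions of Section 1.1:*

*(a) If $\chi>1$, then $|\hat S\cap S|/K\to1$ in probability.*

*(b) If $\chi<1$, then there is $c_*>0$ such that, with high probability, $\hat S$ contains at least $c_*K$ null indices.*

**Remark 1.** Part (b) concerns the order in which features enter, as do the results on false discoveries along the LASSO path [SBC17]. It does not rule out that longer training later removes the false discoveries. Both parts concern the exact flow. We do not analyze Monte Carlo error or adaptive step sizes.

The proof compares the flow with an ideal trajectory on which $\zeta_i=v_i$ for all $i\in S$. On that trajectory $I_i(st_*)\approx v_i^2s^{2\alpha}$, so coefficient $i$ leaves the residual when $|v_i|s^\alpha=1$. Accordingly, define $v^s\in\mathbb R^{S_0}$ by
$$v^s_0=v_0,\qquad v^s_i=v_i\mathbf 1\{|v_i|s^\alpha<1\}\quad(i\in S).$$
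For a null index $d$, put
$$\zeta_d^0(s)=a_d^{\mathsf T}A_{S_0}v^s,\qquad I_d^0(s)=\frac{2\alpha+1}s\int_0^sx^{2\alpha}\zeta_d^0(x)^2\,dx .$$
Vectors are extended by zeros where needed. Finally, let
$$\Lambda(s)=\frac{2\log(D/K)}N\,\|Q_\nu(s^{-\alpha})\|.$$

The function $\Lambda$ is continuous, $\Lambda(s)\le Cs^{2\alpha}$, and $\max_{s\le1}\Lambda(s)\to1/\chi$. The norm of a nonnegative matrix is monotone in its entries, so $\Lambda(s)/s^{2\alpha}$ is nonincreasing.

### 3.1 Properties of the design

For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [DS01, Theorem II.13]. This, the Gaussian tail bound and union bounds give the following events with high probability, for each fixed small $\eta>0$.

- **(D1)** $\|X_d\|^2/N=1+o(1)$ uniformly in $d$, $v_0=(1+o(1))\sigma$, and $\|\frac NDAA^{\mathsf T}-I\|=o(1)$.
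- **(D2)** $\|A_U\|^2\le C\big(1+|U|\log(3D/|U|)/N\big)$ for every nonempty $U$.
- **(D3)** $\|A_{S_0}^{\mathsf T}A_{S_0}-I\|=o(1)$. Also $\|A_J^{\mathsf T}A_J-I\|^2\le C\eta$ whenever $J\supseteq S_0$ and $|J\setminus S_0|\le2\eta K$.
- **(D4)** $|\zeta_d^0(s)|\le C$ for all null $d$ and all $s$.

In (D3) the union bound is over $\exp(O(\eta K\log D))$ sets. In (D4) it is over $d$ and the at most $K+1$ values of $v^s$. We work on these events from now on.

Since $g_d\le t$, every weight is at least $W(t)$. By (D1), the matrix inverted in Theorem 1 is at least $\kappa I/2$. Therefore
$$\|u(t)\|^2\le CK\quad\text{for all }t.\tag{6}$$

**Lemma 4.** *Let $x,L>0$ be constants. Let $\bar s\le s_{\max}$ be deterministic and bounded away from zero. With high probability:*

*(a) If $\Lambda\le L$ on $(0,\bar s]$, then at most $K(D/K)^{1-x/L+o(1)}$ nulls have $\sup_{s\le\bar s}I_d^0(s)>x$.*

*(b) If $\Lambda(\bar s)=L>x$, then at least $K$ nulls have $I_d^0(\bar s)\ge x$.*

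*Proof.* Condition on $e$ and the true columns. We have $I_d^0(s)=a_d^{\mathsf T}Ha_d$, where $H=A_{S_0}MA_{S_0}^{\mathsf T}$ and
$$M=\frac{2\alpha+1}s\int_0^s\tilde s^{2\alpha}\,v^{\tilde s}(v^{\tilde s})^{\mathsf T}d\tilde s .$$
Integration shows that $M$ equals $Q_\nu(s^{-\alpha})$, up to signs of rows and columns and factors $1+o(1)$ in the entries. So for $s$ bounded away from zero,
$$\|H\|=(1+o(1))\|Q_\nu(s^{-\alpha})\|\asymp K,\qquad\operatorname{tr}H\le CK.$$

Let $Z$ be a standard Gaussian vector. Then $Z^{\mathsf T}HZ$ is at least $\|H\|$ times the square of a standard normal variable. In the other direction, for $0<q<1$,
$$\mathbb E\exp\Big(\frac{q\,Z^{\mathsf T}HZ}{2\|H\|}\Big)\le(1-q)^{-\operatorname{tr}H/(2\|H\|)}.$$
Together these give
$$\mathbb P(Z^{\mathsf T}HZ\ge Nx)=(D/K)^{-x/\Lambda(s)+o(1)}.$$

The null columns are independent copies of $Z$, and by (D1) normalizing them changes $x$ by $o(1)$. Part (b) follows from concentration of a binomial variable whose mean exceeds $KD^{c'}$ for some fixed $c'>0$.

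For (a), (D4) gives $I_d^0(s)\le Cs^{2\alpha}$, which handles small $s$. Since $sI_d^0(s)$ is nondecreasing, the remaining range can be replaced by a finite grid, at the cost of an arbitrarily small change in $x$. Apply Markov's inequality at each grid point. ∎

### 3.2 The flow follows the ideal trajectory

Fix $\varepsilon>0$ and define two increasing sets of null gates:
$$\begin{aligned}\mathcal O(t)&=\{d\text{ null}:g_d(t')<0\text{ for some }t'\le t\},\\ \mathcal L(t)&=\{d\text{ null}:g_d(t')<\varepsilon t'\text{ for some }t'\le t\}.\end{aligned}$$
The first holds the null gates that have opened, and the second also holds those that came close. Both are left-continuous in $t$, because the inequalities are strict.

**Lemma 5.** *Let $\eta$ be small, and suppose that $|V|\le\eta K$ in one of two cases:*

- *(I) $V=\mathcal O(t)$, with $t\le s_{\max}t_*$ and $|\mathcal L(t)|\le KD^{\ell/4}$.*
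- *(II) $V=\mathcal L(t)$, with $R\|u\|^2\le K\sqrt{\log D}$ on $[t_0,t]$.*

*Put $n=\|\pi\odot v\|^2$. For large $D$, at time $t$,*
$$\|\zeta_S-v_S\|^2\le C\eta n,\qquad\|u\|^2\le Cn,\qquad\|\hat\beta-\beta^*\|^2\le C\|\pi_S\|^2+C\eta n.\tag{7}$$
*For every set $U$ of at most $\eta K$ nulls and every $x\in\mathbb R^{S_0}$,*
$$\sum_{d\in U\setminus V}(\zeta_d-a_d^{\mathsf T}A_{S_0}x)^2\le C\eta\big(\|\pi\odot v-x\|^2+\eta n\big).\tag{8}$$

*Proof.* Put $J=S_0\cup V$ and $\Sigma=I+\sum_{d\notin J}w_da_da_d^{\mathsf T}$. We first show that
$$\|\Sigma/\kappa-I\|=o(1),\qquad\max_{d\notin J}w_d/\kappa=o(1).\tag{9}$$

By (5) and (6), the bound on $R\|u\|^2$ holds in case (I) as well. Gates outside $J$ have kept $g_d\ge0$, so (2) and (D1) give
$$\sum_{d\notin J}\Big(1-\frac{g_d(t)}t\Big)\le\frac Ct\int_{t_0}^tR\,\|A^{\mathsf T}u\|^2dt'\le\frac{CD}{\sqrt{\log D}}.$$
The terms on the left are nonnegative. Hence the set $U_1$ of indices $d\notin J$ with $g_d<(1-(\log D)^{-1/4})t$ has size $o(D)$. By (D2), $\|A_{J\cup U_1}\|^2=o(D/N)$. The gates outside $J$ now fall into three groups.

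- Those outside $U_1$ have $w_d=(1+o(1))W(t)$. By (D1), their contribution to $\Sigma$ is $\frac DNW(t)(I+o(1))$.
- Those in $U_1$ with $g_d\ge\varepsilon t$ have $w_d\le\varepsilon^{-C}W(t)$. Their contribution has norm $o(\kappa)$.
- The rest occur only in case (I). There are at most $KD^{\ell/4}$ of them, each with $w_d\le W(0)$. By (D2), their contribution has norm $O(D^{\ell/4})=o(\kappa)$.

Since $W(t)/\kappa\le N/D$, both parts of (9) follow.

Put $\Delta=v_J-\beta_J$. The definition of $r$ gives $\Sigma r=A_J\Delta$, so
$$\|u-A_J\Delta\|=o(\|\Delta\|).$$
Since $\zeta_J-v_J=A_J^{\mathsf T}u-\Delta$, (D3) yields $\|\zeta_J-v_J\|^2\le C\eta\|\Delta\|^2$. On $J$ we also have
$$\Delta=\pi\odot v-(1-\pi)\odot(\zeta-v).$$
For small $\eta$ it follows that $\|\Delta\|^2\le4n$ and $\|\Delta-\pi\odot v\|^2\le C\eta n$. Outside $J$,
$$\sum_{d\notin J}\beta_d^2\le\max_{d\notin J}w_d\cdot r^{\mathsf T}\Sigma r=o(\|u\|^2).$$
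These estimates give (7).

For (8), write $U'=U\setminus V$. By (9), $\zeta_d=(1+o(1))a_d^{\mathsf T}u$ on $U'$. Therefore $\|\zeta_{U'}-A_{U'}^{\mathsf T}A_J\Delta\|^2=o(n)$. Applying (D3) to $J\cup U'$ gives $\|A_{U'}^{\mathsf T}A_J\|^2\le C\eta$. The left side of (8) is thus at most $C\eta\|\Delta-x\|^2+o(n)$, and (8) follows. ∎

The leading factor $\eta$ in (8) will keep $\eta K$ false gates from creating as many new ones.

**Lemma 6.** *Fix $\varepsilon,\delta\in(0,1/2)$, and then a small enough $\eta$. Let $T\le s_{\max}t_*$ satisfy*
$$|\mathcal O(T)|\le\eta K,\qquad|\mathcal L(T)|\le KD^{\ell/4}.\tag{10}$$
*For large $D$ the following hold.*

*(a) All but $\delta K$ true gates satisfy, at every $t=st_*\le T$,*
$$\begin{aligned}v_i^2s^{2\alpha}\le1-\delta&\ \Longrightarrow\ g_i>0\text{ and }\pi_i=1-o(1),\\ v_i^2s^{2\alpha}\ge1+\delta&\ \Longrightarrow\ g_i<0\text{ and }\pi_i=o(1).\end{aligned}$$

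*(b) All but $\eta K/4$ null gates satisfy $|I_d(t)-I_d^0(s)|\le\delta$ at every $t=st_*\le T$ with $d\notin\mathcal O(t)$.*

*Proof.* Case (I) of Lemma 5 applies on $[t_0,T]$, with $n\le CK$. Regard all quantities as functions of $s=t/t_*$, and write
$$\langle f\rangle=\int_{t_0/t_*}^{T/t_*}f(s)\,s^{\alpha-1}ds.$$
Then $\langle1\rangle\le C$. Suppose that $|f|\le C$ and that $E=\langle(\zeta_d-f)^2\mathbf 1_{[0,s]}\rangle$ is at most one. By (5) and the Cauchy–Schwarz inequality,
$$\Big|I_d(st_*)-\frac{2\alpha+1}s\int_0^sx^{2\alpha}f(x)^2dx\Big|\le C\sqrt E+o(1).\tag{11}$$

(a) By (7), $\sum_{i\in S}\langle(\zeta_i-v_i)^2\rangle\le C\eta K$. By Markov's inequality and (11), all but $\sqrt\eta K$ true gates have
$$|I_i(st_*)-v_i^2s^{2\alpha}|\le C\eta^{1/4}\quad\text{throughout }[t_0,T].$$
Consider such a gate, with $\eta$ small in terms of $\delta$. In the first case, Lemma 2(b) with $\delta/4$ in place of $\varepsilon$ gives $g_i>0$. Then $w_i\le W(0)=o(\kappa)$. In the second case $s\ge c$, and Lemma 2(a) gives $g_i\le-\delta t/2$. Then $\pi_i=o(1)$ by (4).

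(b) Apply (a) with a small $\delta'$ in place of $\delta$. For each gate, the values of $s$ covered by neither case form an interval of length $O(\delta')$ away from zero. Hence
$$\langle\|\pi\odot v-v^s\|^2\rangle\le C\delta'K.$$
By (11) and (D4), a null gate that violates (b) has
$$\langle(\zeta_d-\zeta_d^0)^2\mathbf 1\{d\notin\mathcal O\}\rangle\ge c\delta^2.$$
If a set $U$ of $\lceil\eta K/4\rceil$ such gates existed, integrating (8) with $x=v^s$ would give
$$c\delta^2\eta K/4\le C\eta(\delta'+\eta)K.$$
This is false when $\delta'$ and $\eta$ are small enough. ∎

*Proof of Theorem 3.* In each part we will choose a small $\varepsilon$, a horizon $\bar s\le s_{\max}$ and a constant $L$ such that $\Lambda\le L$ on $(0,\bar s]$. We then choose a small $\delta\le\min(\varepsilon,\varepsilon'/2)$, with $\varepsilon'$ from Lemma 2, and finally $\eta$ as in Lemma 6. Let $T$ be the largest time up to $\bar st_*$ at which (10) holds.

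Call a null gate *safe* if it satisfies Lemma 6(b) and $\sup_{s\le\bar s}I^0_d(s)\le1-5\varepsilon$. Up to its opening time or $T$, whichever is earlier, a safe gate has $I_d\le1-4\varepsilon$. Before time $\sqrt{t_*}$ it also has $I_d\le\delta+o(1)\le\varepsilon'$, because $I_d^0(s)\le Cs^{2\alpha}$. By Lemma 2(b) it cannot open, and
$$g_d(t)>2\varepsilon t\quad\text{on }[t_0,T].$$
By continuity, no safe gate is in $\mathcal L(t)$ for $t$ slightly larger than $T$. By Lemma 4(a), the number of unsafe nulls is at most
$$\eta K/4+K(D/K)^{1-(1-5\varepsilon)/L+o(1)}.\tag{12}$$

(a) Let $\chi>1$. Take $\bar s=1+\varepsilon$ and $L=1-6\varepsilon$. This is allowed for small $\varepsilon$, since $\Lambda\le(1+\varepsilon)^{2\alpha}/\chi+o(1)$ on $(0,\bar s]$. Now (12) is at most $\eta K/2$, so (10) still holds just after $T$. Hence $T=\bar st_*$.

For small $\delta$, every $i\in S$ has $v_i^2\bar s^{2\alpha}\ge1+\delta$. By Lemma 6(a), at least $(1-\delta)K$ true gates have opened by time $T$. At most $\eta K/2$ null gates have. Thus $|\hat S\cap S|\ge(1-\delta-\eta)K$, and $\delta,\eta$ can be arbitrarily small.

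(b) Let $\chi<1$. Since $\Lambda(s)/s^{2\alpha}$ is nonincreasing,
$$\max_{s\le1-\varepsilon}\Lambda(s)\ge(1-\varepsilon)^{2\alpha}/\chi-o(1).$$
Choose $\varepsilon<\ell/40$ so small that this exceeds $L=1+3\varepsilon$. Let $\bar s$ be the first point where $\Lambda=L$. Then $c\le\bar s\le1-\varepsilon$. Now (12) is at most $KD^{8\varepsilon+o(1)}$, so the bound on $\mathcal L$ in (10) still holds just after $T$.

Suppose that $T=\bar st_*$. By Lemma 4(b), at least $K$ nulls have $I_d^0(\bar s)\ge1+2\varepsilon$. One of them satisfies Lemma 6(b) and is outside $\mathcal O(T)$. It has $I_d(T)\ge1+\varepsilon$, so $g_d(T)<0$ by Lemma 2(a), a contradiction. Therefore $T<\bar st_*$, and the bound on $\mathcal O$ fails at every later time. So more than $\eta K$ null gates have opening time at most $T$.

By (A2), at least $c_1K$ true gates have $|v_i|\le(1-\varepsilon)^{-\alpha/2}$, where $c_1>0$ does not depend on $\delta$ or $\eta$. They satisfy $v_i^2\bar s^{2\alpha}\le(1-\varepsilon)^\alpha$. For small $\delta$, Lemma 6(a) shows that at least $c_1K/2$ of them have not opened by time $T$.

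If at most $K$ gates have opened by $T$, then $\hat S$ contains more than $\eta K$ nulls. Otherwise all $K$ members of $\hat S$ have opened by $T$, and at least $c_1K/2$ of them are null. ∎

### 3.3 Exact support recovery

When the noise level is bounded, the same sample size gives exact recovery by the rule used in [JLYL23], which keeps the $K$ largest coefficients. In this subsection, constants may also depend on the bound on $\sigma$.

**Theorem 7 (Support recovery).** *Suppose that $\chi>1$ and $\sigma=O(1)$. There are $C_0,c_0>0$ such that, with high probability and uniformly for $D^{C_0}\le t\le\exp(D^{c_0})$,*
$$\min_{i\in S}\mu_i(t)>1,\qquad|\mathcal O(t)|=o(K),\qquad\|\hat\beta(t)-\beta^*\|=o(1).$$
*In particular, the $K$ entries of $\hat\beta(t)$ of largest magnitude are exactly those in $S$.*

*Proof.* The matrix $Q_\nu(b)$ is positive semidefinite, by the integral representation in the proof of Lemma 4. For $b\le1$, its $S\times S$ block is $b^\nu$ times that of $Q_\nu(1)$, and its remaining diagonal entry is $\sigma^2/b^2$. Hence $\Lambda(s)\le\Lambda(1)+o(1)$ for $1\le s\le s_{\max}$. We may therefore run the proof of Theorem 3(a) with $\bar s=s_{\max}$.

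Put $t_j=2^{j-1}10^\nu t_*$ for $j\ge1$, so that $t_2=s_{\max}t_*$. That proof shows that at most $\eta K/2$ nulls are unsafe, and that safe gates have $I_d\le1-4\varepsilon$ up to $t_2$. Lemma 6(a) gives $n\le C\delta K$ on $[t_1,t_2]$. Also $R\ge64$ from $t_1$ on.

Let $c_0=\frac13\min(\gamma-\ell,1-\gamma-\ell)$. Let $T'\ge t_2$ be the largest time up to $\exp(D^{c_0})$ such that
$$|\mathcal L(T')|\le\eta K,\qquad R\|u\|^2\le K\sqrt{\log D}\ \text{ on }[t_0,T'].\tag{13}$$
Case (II) of Lemma 5 applies until $T'$. For $t_j\le T'$, let $n_j$ be the maximum of $n$ on $[t_j,\min(t_{j+1},T')]$.

*True gates.* Suppose that $t_{j+1}\le T'$. By (7), for all but $C\eta n_j$ true gates, the mean square of $\zeta_i-v_i$ on $[t_j,t_{j+1}]$ is at most $1/16$. For these gates the mean square of $\zeta_i$ is at least $1/4$. So on $[t_{j+1},t_{j+2}]$ they have $I_i\ge4$, and hence $g_i(t)\le-t$. It follows that
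$$n_{j+1}\le C\eta n_j+C+CK\Big(\frac{\kappa(t_{j+1})}{W(-t_{j+1})}\Big)^2.\tag{14}$$

Put $x_j=R(t_j)n_j$. Multiply (14) by $R(t_{j+1})$, and use $R(2t)\le CR(t)$, $R\le\kappa_*^2$ and (4). For small $\eta$ this gives
$$x_{j+1}\le x_j/2+KD^{-2c_0}.$$
There are at most $2D^{c_0}$ values of $j$, so $\sum_jx_j\le C\delta K$. By (7), $R\|u\|^2\le CK$ up to $T'$. Thus the second bound in (13) still holds just after $T'$.

*Null gates.* For any set $U$ of at most $\eta K$ nulls, (8) with $x=0$ gives
$$\sum_{d\in U}(2\alpha+1)\int_{t_2}^{T'}R\,\zeta_d^2\,\mathbf 1\{d\notin\mathcal L(t)\}\frac{dt}t\le C\eta\sum_jx_j\le C\eta\delta K.$$
If $\delta$ is small in terms of $\varepsilon$, then at most $\eta K/4$ nulls have a summand larger than $\varepsilon$. Every other safe gate has
$$I_d(t)\le I_d(t_2)+\varepsilon\le1-3\varepsilon$$
for $t_2\le t\le T'$, as long as it is outside $\mathcal L(t)$. By Lemma 2(b), it keeps $g_d(t)>2\varepsilon t$ up to $T'$. So the first bound in (13) also holds just after $T'$. We conclude that $T'=\exp(D^{c_0})$.

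*Conclusion.* By (3), the last term of (14) is $o(1)$ once $t_j$ exceeds a fixed power of $D$. After $O(\log D)$ further doublings, (14) gives $n_j\le C$. The number $C\eta n_j$ of exceptional true gates is then less than one.

Hence there is $C_0$, independent of $\eta$, such that for $D^{C_0}\le t\le T'$ every true gate has $g_i\le-t$, and $\|\pi_S\|=o(1)$. Now (7) gives $\|\hat\beta-\beta^*\|^2\le C\eta$, and (13) gives $|\mathcal O|\le\eta K$. Since $\eta$ can be arbitrarily small and $\min_{i\in S}|\beta_i^*|\ge1$, the theorem follows. ∎

## 4 Examples and comparisons

### 4.1 Gates

**Proposition 8.** *The following gates are regular.*

*(a) The STG, for every $\tau>0$, with $\nu=1$.*

*(b) The Hard-Concrete gate at any sufficiently low temperature, with $\nu=1$.*

*(c) The binary gate $\mathbf 1\{\mu+Z>0\}$. Here $\nu=1$ for Gaussian or logistic $Z$, and $\nu=1+2/k$ for Student $Z$ with $k>0$ degrees of freedom.*

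*Proof.* In each case $p$ is a Gaussian, logistic or Student distribution function. Direct calculation gives (G1) with $\xi=0$, $0$ or $1/k$ respectively. Binary gates have $\omega=p$, which proves (c).

For the other two, put $\rho=\mathbb Ez/\mathbb Ez^2\ge1$ and $G(x)=\mathbb P(z>x)$. Differentiating $\omega$ twice in $p$ gives
$$\omega''=2\,\mathbb Ez^2\Big(\frac{d\rho}{dp}\Big)^2+2\rho\int_0^1(1-\rho x)\,\partial_p^2G(x)\,dx.\tag{15}$$
Also $\omega\ge\mathbb Ez\ge\mathbb P(z=1)$.

(a) Here $\partial_pG(x)=\exp((2\mu x-x^2)/(2\tau^2))$. So $\partial_p^2G(x)$ is a positive multiple of $x$ times the density of $z$ on $(0,1)$. Since $\mathbb E[z(1-\rho z)]=0$, the integral in (15) is a positive multiple of
$$\mathbb E\big[z(1-\rho z)\mathbf 1\{z<1\}\big]=(\rho-1)\mathbb P(z=1)\ge0.$$
Thus $\omega$ is convex. As $\mu\to-\infty$, the law of $|\mu|z/\tau^2$ given $z>0$ converges, with its moments, to the standard exponential law. This gives $h=1/2$. As $\mu\to\infty$, we have $1-\omega\le\mathbb P(z<1)=(1-p)^{1-o(1)}$.

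(b) At temperature $\vartheta$, with stretch interval $(l_0,l_1)\supset[0,1]$, the gate of [LWK18] has
$$G(x)=\frac p{p+(1-p)U(x)},\qquad U(x)=e^{\vartheta(\psi(x)-\psi(0))},\qquad\psi(x)=\log\frac{x-l_0}{l_1-x}.$$
Uniformly in $p$, we have $\rho=1+O(\vartheta)$ and
$$\partial_p^2G=\frac{2U(U-1)}{(p+(1-p)U)^3}=2\vartheta\,(\psi(x)-\psi(0))(1+O(\vartheta)).$$
So the integral in (15) is positive for small $\vartheta$. The rest of (G2) follows from $\mathbb P(z=1)\ge p/U(1)$ and $\mathbb P(z<1)\le U(1)(1-p)$. ∎

**Remark 2.** Condition (G2) does not depend on how the gate is parametrized. In the STG, replace $\mu$ by $\tau\Phi^{-1}(F(\mu))$, where $\Phi$ and $F$ are the Gaussian and Student distribution functions. This gives a regular gate with $\nu=1+2/k$ that still admits pathwise gradients.

### 4.2 Signals

Define
$$K_\infty=\max_{b\ge1}\frac{\sigma^2+\sum_{i\in S:\,b_i\le b}b_i^2}{b^2}.$$
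The condition $N>2K_\infty\log(D/K)$ says that each coefficient stands out once all larger ones have been removed. Conditions of this kind govern sequential detection [FRG12] and Bayesian message passing [Tak24].

**Proposition 9.** *$K_\nu$ is nonincreasing in $\nu$, and*
$$K_\infty\le K_\nu\le(1+2/\nu)K_\infty.$$
*If $\sigma=0$, then also*
$$K_\nu^2\le\sum_{i,j\in S}\Big(\frac{\min(b_i,b_j)}{\max(b_i,b_j)}\Big)^2\le K^2.$$

*Proof.* The entries in (1) are nonnegative and nonincreasing in $\nu$. The block indexed by $\{i:b_i\le b\}$ has rank one, and its norm gives the lower bound. For the upper bound,
$$\operatorname{tr}Q_\nu(b)=(\nu+2)b^\nu\int_b^\infty x^{-\nu-3}\sum_{i\in S_0:\,b_i\le x}\beta_i^{*2}\,dx\le\frac{\nu+2}\nu K_\infty .$$
The last claim follows from the Frobenius norm, since each entry is at most $\min(b_i,b_j)/\max(b_i,b_j)$. ∎

Combining this with Theorems 3 and 7 gives two consequences.

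**Corollary 10.** *Suppose that $\sigma=0$ and that the empirical distribution of the magnitudes converges to a law that is not a point mass. There is $c'>0$ such that, for every regular gate, the flow recovers the support exactly with high probability from $N\sim(2-c')K\log(D/K)$ samples. This is below the threshold of basis pursuit.*

**Corollary 11.** *For Student gates with $k$ degrees of freedom, the threshold is at most $2(1+k)K_\infty\log(D/K)$, for every signal satisfying (A2). No regular gate has a threshold below $2K_\infty\log(D/K)$.*

If all magnitudes equal one, then $K_\nu=K+\sigma^2$ for every gate. For widely spread magnitudes the gates differ, and the threshold has a closed form.

**Proposition 12.** *Let $\sigma=0$, and let the numbers $\log b_i$ be equally spaced in $[0,\log B]$. Let $j$ be the first positive zero of the Bessel function $J_{2/\nu-1}$. Then*
$$\lim_{B\to\infty}\lim_{K\to\infty}\frac{K_\nu\log B}K=\frac{4(\nu+2)}{\nu^2j^2}=:L_\nu .$$

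*Proof.* By Riemann approximation and then monotone convergence, the limit is the norm of the operator $\mathcal K$ on $L^2((0,\infty),dx/x)$ with kernel $xy\max(1,x,y)^{-\nu-2}$. This operator is compact and its kernel is positive. So it suffices to find a positive eigenfunction with eigenvalue $L_\nu$.

Write $f=F'$ with $F(0)=0$. The function $\mathcal Kf(x)/x$ is constant on $(0,1]$, has derivative $-(\nu+2)x^{-\nu-3}F(x)$ for $x>1$, and vanishes at infinity. With $m=2/\nu$, take
$$F(x)=x^2J_m(j)\quad(x\le1),\qquad F(x)=xJ_m(jx^{-\nu/2})\quad(x\ge1).$$
For $x>1$, Bessel's equation gives
$$L_\nu(F'/x)'=-(\nu+2)x^{-\nu-3}F.$$
On the same range, $F'(x)=qJ_{m+1}(q)/m$ with $q=jx^{-\nu/2}$. This is positive and is $O(x^{-1-\nu})$. Finally, $J_{m-1}(j)=0$ gives $jJ_{m+1}(j)=2mJ_m(j)$, so $F'$ is continuous at one. Hence $\mathcal Kf=L_\nu f$. ∎

For these signals and large $B$, the thresholds are as follows.

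| Method | $\nu$ | Threshold, in units of $K\log(D/K)$ |
|---|---|---|
| Basis pursuit | | $2$ |
| Gaussian or logistic gates | $1$ | $\approx1.63/\log B$ |
| Cauchy gates | $3$ | $\approx1.28/\log B$ |
| Limit of heavy tails | $\infty$ | $\approx1/\log B$ |

The gain of the STG over basis pursuit is therefore unbounded. At sample sizes between the Cauchy and Gaussian thresholds, the first $K$ Cauchy gates to open are almost all true, while the first $K$ Gaussian gates include a fixed fraction of false discoveries.
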